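# BFGS preconditioning can make a truncated SQP algorithm cycle or take exponentially many iterations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The global convergence theorem for the truncated SQP algorithm of Chauvier, Fuduli and Gilbert does not cover its variant with full BFGS preconditioning. We study this variant, assuming that the BFGS matrix is kept from one iteration to the next and that the first preconditioned direction is used as the tangent step when it fails the curvature test. For small curvature thresholds, the iterates can cycle asymptotically among three feasible nonstationary points of a smooth problem with three variables and one regular constraint. Without constraints, in any fixed dimension at least two, with a bounded Hessian, a small fixed threshold and stepsize halving, the worst-case number of iterations needed to bring the gradient norm below $\epsilon$ is $\exp(\Theta(\epsilon^{-2}))$. It is $O(\epsilon^{-2})$ without the preconditioner, and also if the preconditioner is ignored whenever the first direction fails the test.

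**Key-words:** BFGS update – counterexample – exact penalty function – global convergence – preconditioning – sequential quadratic programming – truncated conjugate gradient – worst-case complexity.

## 1 Introduction

This paper is about the behavior, far from a solution, of a preconditioned algorithm for the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and the Jacobian of $c$ has full row rank.

Chauvier, Fuduli and Gilbert [3] extended the truncated Newton method [6] to (1.1). Their algorithm, TSQP, applies conjugate gradient (CG) iterations to a reduced Newton system and interrupts them at a direction of insufficient curvature. It then performs a line-search on an exact penalty function. Theorem 3.2 of [3] shows that the constraint values and the reduced gradients tend to zero. It assumes Lipschitz first derivatives and a merit function that is bounded below. It also assumes that the null space bases, the right inverses of the Jacobian, the Hessians and certain multiplier estimates $\widetilde\lambda_k$ stay bounded.

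The best results of [3] on industrial problems come from another variant, called `TSQP+prec`. It feeds the CG directions into a full BFGS matrix, which preconditions the later linear systems. No convergence result is given for it. One might expect such a result to be routine, since the curvature test lets only well-behaved pairs into the BFGS formula.

We show that the theorem does not extend, and we determine what is left of it. The variant is only outlined in [3], so our results concern the specification in sections 2 and 3, and not the Fortran code. In this specification the BFGS matrix is never restarted. Also, when the first conjugate direction fails the curvature test, it is taken as the tangent step, as in [3]. The negative results below hold for any curvature thresholds in $]0,1/9]$ and any stopping rule that allows one CG step.

- The algorithm can fail with bounded iterates and unit stepsizes, all its limit points being nonstationary. With stepsize halving and the penalty update proposed in [3], one linear constraint is enough (Theorem 3.1). The unpreconditioned algorithm, with a constant threshold, converges on the same problems.
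- In these examples $\widetilde\lambda_k$ is unbounded. If its boundedness is assumed and the thresholds are bounded away from zero, the optimality residual tends to zero along a subsequence (Theorem 4.2). The whole sequence need not do so (Theorem 5.2).
- For unconstrained problems of fixed dimension at least two, with a bounded Hessian, a constant threshold and stepsize halving, the worst-case number of iterations is $\exp(\Theta(\epsilon^{-2}))$. It is still $\exp(\Omega(\epsilon^{-1}))$ when the derivatives of every order are bounded independently of $\epsilon$ (Theorems 5.1 and 5.2).
- With a constant threshold, the $O(\epsilon^{-2})$ bound is recovered by using the unpreconditioned direction when the first test fails. No safeguard on the BFGS matrix is needed (Theorems 4.2 and 5.1).

Automatic preconditioning by quasi-Newton updates is studied by Morales and Nocedal [12], whose limited memory matrices are not affected by our examples. A convergence proof for a trust region version, by Gilbert and Jonsson, is announced in [3]; we have not seen it. Our positive results apply the trace-determinant argument of Byrd and Nocedal [1], much as Li and Fukushima [9] do for their cautious BFGS method. Polynomial complexity bounds are known for an unpreconditioned Newton-CG method [14] and for line-search SQP with uniformly positive definite reduced matrices [4].

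Failures of the ordinary BFGS method on nonconvex functions are given in [5, 7, 10]. There, no positive lower bound is imposed on the curvature of the pairs. In our examples the accepted pairs take only two values, up to scaling, and both come from one fixed Hessian. A sharp bound of the form $\exp(O(\epsilon^{-2}))$ is known for trust region methods whose model Hessians may grow linearly [8]; see also [13]. The matrices in the corresponding slow examples are prescribed, whereas here the BFGS formula generates them. We know of no earlier exponential lower bound of this kind. As in [2, 5, 10], we choose the iterates first and interpolate a function afterwards.

Section 2 describes the search direction and the growth of the preconditioner. Section 3 states the algorithm and constructs the cycle. Section 4 contains the convergence results, and section 5 the complexity bounds.

### Notation

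The Euclidean norm is $\|\cdot\|$. The merit function uses a norm $\|\cdot\|_P$, whose dual is $\|\cdot\|_D$. A subscript $k$ indicates the outer iteration.

## 2 The preconditioned search direction

### 2.1 The reduced system

Let $A^-$ be a right inverse of $c'(x)$, and let the columns of $Z^-$ be a basis of its null space. Let $M$ be the Hessian of the Lagrangian $f+\lambda^\top c$. Following [3], define

$$g=Z^{-\top}\nabla f,\qquad H=Z^{-\top}MZ^-,\qquad v=-g+Z^{-\top}MA^-c .$$

The reduced system is $Hu=v$. A symmetric positive semi-definite matrix $J$, which stands in for $H^{-1}$, determines

$$u=Jv,\qquad d=-A^-c+Z^-u,\qquad \widetilde\lambda=-A^{-\top}(\nabla f-MZ^-Jg). \tag{2.2}$$

Since $d$ satisfies the linearized constraints, the merit function $\Theta_\sigma=f+\sigma\|c\|_P$ has the directional derivative

$$\Theta'_\sigma(x;d)=\nabla f^\top d-\sigma\|c\|_P=-g^\top Jg+\widetilde\lambda^\top c-\sigma\|c\|_P. \tag{2.3}$$

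### 2.2 Inner iterations

The inner algorithm receives a positive definite matrix $W$ and a threshold $\nu>0$. A direction $s$ is accepted if

$$s^\top Hs\ge\nu\|s\|^2. \tag{2.4}$$

The BFGS update along an accepted direction is

$$W\leftarrow\Big(I-\frac{ss^\top H}{s^\top Hs}\Big)W\Big(I-\frac{Hss^\top}{s^\top Hs}\Big)+\frac{ss^\top}{s^\top Hs}. \tag{2.5}$$

ALGORITHM PTCG (Preconditioned Truncated CG):

1. Apply the CG method with preconditioner $W$ to $Hu=v$, starting from $u=0$. This generates conjugate directions $s^0=Wv,\ s^1,\dots$
2. Stop when the residual vanishes or a direction violates (2.4). Any other stopping rule may be used once one step has been taken. Let $i$ be the number of steps taken.
3. If $i\ge1$, set
$$J=\sum_{j=0}^{i-1}\frac{s^j(s^j)^\top}{(s^j)^\top Hs^j}$$
and apply (2.5) successively with $s^0,\dots,s^{i-1}$.
4. If $i=0$, set $J=W$ and leave $W$ unchanged.

We call an outer iteration *updating* if $i\ge1$ and *idle* if $i=0$. In the first case, conjugacy shows that $Jv$ is the last CG iterate, as in [3, Proposition 2.1]. In the second case, $Jv$ is the first conjugate direction. This is also the step obtained by running the inner algorithm of [3] in the basis $Z^-W^{1/2}$.

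### 2.3 An upper bound on the growth of the preconditioner

At an updating iteration, let $\theta_k$ be the angle between $v_k$ and $W_kv_k$. The second part of the next result is the argument of [1].

**Proposition 2.1** *Suppose that $W_0=I$, $\|H_k\|\le L$ and $\nu_k\ge\nu>0$. At an updating iteration,*

$$\|J_k\|\le\frac{n-m}{\nu},\qquad v_k^\top J_kv_k\ge\frac{\cos^2\theta_k}{L}\|v_k\|^2. \tag{2.6}$$

*There is also a constant $C_0$, depending only on $L$, $\nu$ and $n-m$, with the following property. If $\mathcal U$ is the set of updating iterations before iteration $k$, and $N=|\mathcal U|$, then*

$$\frac{I}{C_0(N+1)}\preceq W_k\preceq e^{C_0(N+1)}I,\qquad \sum_{l\in\mathcal U}\cos^2\theta_l\ge e^{-C_0}N. \tag{2.7}$$

PROOF. The matrix $J_k$ is a sum of at most $n-m$ positive semi-definite terms, each of norm at most $1/\nu$. Keeping only the first term gives the second inequality in (2.6).

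Let $B=W^{-1}$ and $\psi(B)=\operatorname{tr}B-\ln\det B>0$. The update (2.5) changes $\psi$ by

$$\frac{\|Hs\|^2}{s^\top Hs}-\frac{\|Bs\|^2}{s^\top Bs}+\ln\frac{s^\top Bs}{s^\top Hs}.$$

Let $\rho=\|Bs\|^2/s^\top Bs$, and let $\theta$ be the angle between $s$ and $Bs$. Then $s^\top Bs=\rho\cos^2\theta\,\|s\|^2$. Since $\ln\rho\le\rho$, the change is at most $C_1+\ln\cos^2\theta$, where $C_1=L^2/\nu+|\ln\nu|$.

For the first update of iteration $l$, we have $\theta=\theta_l$. Therefore

$$0<\psi(W_k^{-1})\le(n-m)(1+C_1N)+\sum_{l\in\mathcal U}\ln\cos^2\theta_l .$$

Take $C_0=2(n-m)(1+C_1)$. Every eigenvalue $\mu$ of $W_k^{-1}$ satisfies $\mu-\ln\mu\le\psi$, and hence $e^{-\psi}\le\mu\le2\psi$. This gives the bounds on $W_k$. The last bound follows from the inequality of arithmetic and geometric means. □

### 2.4 Exponential growth with a fixed Hessian

The exponential bound in (2.7) can be attained, up to the constant, in dimension two. Put

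$$b=\sqrt8,\qquad \bar H=\begin{pmatrix}1&-b\\-b&1\end{pmatrix}.$$

Let $e_j=(1,0)^\top$ for odd $j$ and $e_j=(0,1)^\top$ for even $j$. For $j\ge1$, define

$$w_j=be_j+e_{j+1},\qquad K_j=\frac{8^j-1}{7},\qquad S_j=e_je_j^\top+K_jw_jw_j^\top,\qquad V_j=e_{j+1}-\frac{bK_j}{K_{j+1}}e_j.$$

We shall use the relations

$$e_j^\top\bar Hw_j=0,\qquad w_j^\top\bar Hw_j=-7,\qquad K_{j+1}=1+8K_j=K_j+8^j.$$

In the ordered basis $(e_j,e_{j+1})$,

$$S_j^{-1}=\begin{pmatrix}1&-b\\-b&8+1/K_j\end{pmatrix}. \tag{2.8}$$

**Proposition 2.2** *Let $H=\bar H$, $W=S_j$, $v=\eta V_j$ with $\eta>0$, and $0<\nu\le1/9$. Whatever its stopping rule, Algorithm PTCG takes exactly one step. It returns $u=\eta e_{j+1}$ and replaces $W$ by $S_{j+1}$. The final residual is*

$$v-\bar Hu=\eta\,b\,\frac{8^j}{K_{j+1}}\,e_j. \tag{2.9}$$

PROOF. Since $w_j^\top V_j=1/K_{j+1}$, we have $S_jV_j=(K_j/K_{j+1})e_{j+1}$. This direction has curvature one and is accepted. As $e_{j+1}^\top v=\eta$, the first iterate is $\eta e_{j+1}$, which gives (2.9).

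The next direction, if it is computed, is nonzero and conjugate to $e_{j+1}$. It is thus parallel to $w_{j+1}$ and is rejected.

Finally, the matrix $I-e_{j+1}e_{j+1}^\top\bar H$ maps $e_{j+1}$ to zero and $e_j$ to $w_{j+1}$. Hence (2.5) gives

$$(e_j^\top S_je_j)\,w_{j+1}w_{j+1}^\top+e_{j+1}e_{j+1}^\top=S_{j+1}.\qquad\square$$

**Remark 2.3** The examples will be described with $W_0=S_1$. To obtain $W_0=I$, substitute $z=S_1^{1/2}z'$ for the two reduced variables $z$. All the formulas commute with this substitution, except that $\|s\|^2$ in (2.4) becomes $s^\top S_1^{-1}s$.

In our examples, every tested direction either has nonpositive curvature, or is parallel to $e_1$ or $e_2$ with $H=\bar H$. By (2.8), the diagonal entries of $S_j^{-1}$ are at most 9. For $0<\nu\le1/9$, the substitution therefore changes the outcome of no test. For the same reason, the examples remain valid if (2.4) is replaced by $s^\top Hs\ge\nu\,s^\top W^{-1}s$.

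The smallest eigenvalue of $S_1$ is $5-\sqrt{24}>1/16$. The substitution thus multiplies the norm of a reduced gradient by more than $1/4$.

## 3 The algorithm and its failure to converge

ALGORITHM PTSQP (Preconditioned Truncated SQP):

1. *Initialization.* Choose $(x_0,\lambda_0)$, $\omega\in\,]0,\frac12[$, $\beta\in\,]0,\frac12]$, $\bar\sigma>0$ and $\sigma_{-1}>0$. Set $W_0=I$.
2. For $k=0,1,\dots$, until $c_k=0$ and $g_k=0$:
   - 2.1. *Direction.* Run Algorithm PTCG with $W_k$ and a threshold $\nu_k$, to get $J_k$ and $W_{k+1}$. Form $d_k$ and $\widetilde\lambda_k$ by (2.2).
   - 2.2. *Penalty parameter.* Choose $\sigma_k\ge\max(\sigma_{k-1},\|\widetilde\lambda_k\|_D+\bar\sigma)$.
   - 2.3. *Line-search.* Starting from $\alpha=1$, replace $\alpha$ by a number in $[\beta\alpha,(1-\beta)\alpha]$ until
   $$\Theta_{\sigma_k}(x_k+\alpha d_k)\le\Theta_{\sigma_k}(x_k)+\omega\alpha\,\Theta'_{\sigma_k}(x_k;d_k). \tag{3.10}$$
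   Call the result $\alpha_k$.
   - 2.4. *Update.* Set $x_{k+1}=x_k+\alpha_kd_k$ and $\lambda_{k+1}=-A_k^{-\top}\nabla f_k$.

*Halving* means that the trial stepsizes are $1,\frac12,\frac14,\dots$ The *Mayne–Polak rule* [11], proposed in [3] for Step 2.2, keeps $\sigma_k=\sigma_{k-1}$ when this is allowed. Otherwise it takes $\sigma_k=\max(1.5\,\sigma_{k-1},\|\widetilde\lambda_k\|_D+\bar\sigma)$.

Keeping $W_k=I$ gives Algorithm TSQP. We write PTSQP-I for the variant of PTSQP that takes $J=I$, instead of $J=W$, at idle iterations. Falling back on the unpreconditioned direction is not a new device; see for instance [15].

In the next theorem, $x=(y,z)\in\mathbb R\times\mathbb R^2$ consists of a state and two controls. We take $\|\cdot\|_P=|\cdot|$ and the matrices that [3] uses for control problems:

$$A^-=\begin{pmatrix}1/\partial_yc\\0\end{pmatrix},\qquad Z^-=\begin{pmatrix}-\nabla_zc^\top/\partial_yc\\I\end{pmatrix}.$$

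**Theorem 3.1** *Fix $\omega$, $\bar\sigma$ and $\sigma_{-1}$. There are $C^\infty$ functions $f,c:\mathbb R^3\to\mathbb R$ and a point $x_0$ with the following properties.*

*The function $f$ is coercive, $\partial_yc\ge\frac12$, and the derivatives of $f$ and $c$ of each positive order are bounded. For any thresholds $\nu_k\in\,]0,1/9]$, Algorithm PTSQP started at $(x_0,0)$ generates a bounded sequence with exactly three limit points. All three are feasible and nonstationary.*

*Either one of the following can be required in addition.*

*(i) Every unit stepsize is accepted, for every choice allowed in Step 2.2.*

*(ii) The constraint is $c(y,z)=y$, and the algorithm uses halving and the Mayne–Polak rule.*

PROOF. By Remark 2.3, we may take $W_0=S_1$. Let $\alpha=1$ in case (i) and $\alpha=\frac12$ in case (ii).

*The intended iterates.* Consider the triangle with vertices and successive sides

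$$z^0=(1,1),\quad z^1=(0,0),\quad z^2=(0,1),\qquad \delta^0=-e_1-e_2,\quad\delta^1=e_2,\quad\delta^2=e_1.$$

For $k=3l+p$ with $p\in\{0,1,2\}$, we want $\alpha_k=\alpha$ and

$$x_k=(y_k,z^p),\qquad y_k=2^{-k},\qquad W_k=S_j,\qquad j=\begin{cases}2l+1&\text{if }p=0,1,\\2l+2&\text{if }p=2.\end{cases} \tag{3.11}$$

With these values, $1/K_j=\kappa_p(y_k)$, where

$$\kappa_p(y)=\frac{7y^2}{m_p-y^2},\qquad(m_0,m_1,m_2)=(8,2,4).$$

Define three smooth even functions on $]-\sqrt2,\sqrt2[$ by

$$\alpha v^0(y)=\begin{pmatrix}b-1\\b-8-\kappa_0(y)\end{pmatrix},\qquad \alpha v^1(y)=e_2-\frac{b\,e_1}{8+\kappa_1(y)},\qquad \alpha v^2(y)=e_1-\frac{b\,e_2}{8+\kappa_2(y)}.$$

Suppose that $H_k=\bar H$ and $v_k=v^p(y_k)$. If $p=0$, then (2.8) gives $W_kv_k=\delta^0/\alpha$. This direction has negative curvature, so the iteration is idle. If $p=1$ or $2$, then $v_k=V_j/\alpha$ and Proposition 2.2 applies. In all three cases, $u_k=\delta^p/\alpha$ and $W_{k+1}$ is as in (3.11).

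*The constraint.* In case (ii), put $n_p=0$ and $c=y$. In case (i), put $n_p=-\delta^p/(2\|\delta^p\|^2)$ and

$$c(y,z)=y+\chi(y)\varphi(z).$$

Here $\chi$ and $\varphi$ are smooth and compactly supported, with $\chi(y)=y$ on $[-2,2]$, $\varphi(z^p)=0$ and $\nabla\varphi(z^p)=n_p$. By localizing $\varphi$ near the vertices, we make it so small that $\partial_yc\ge\frac12$. In both cases the feasible set is the plane $y=0$.

*The objective.* For a number $R\ge1$ to be chosen later, let

$$\gamma_p(y)=-v^p(0)+Ry\,e_2+y\int_0^y\frac{v^p(t)-v^p(0)}{t^2}\,dt.$$

This function is smooth because $v^p$ is even. It satisfies

$$y\gamma_p'(y)-\gamma_p(y)=v^p(y),\qquad\|\gamma_p'(y)-Re_2\|\le C\quad\text{on }[0,1], \tag{3.12}$$

where $C$ denotes constants independent of $R$. Near the segment $[0,1]\times\{z^p\}$, with $\zeta=z-z^p$, define

$$f(y,z)=\gamma_p(y)^\top\zeta+\tfrac12\zeta^\top\bar H\zeta+y\,(\gamma_p'(y)^\top\zeta)(n_p^\top\zeta).$$

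On this segment, $f=\partial_yf=\partial_{yy}f=0$. Hence $\lambda_k=0$ and $M_k=\nabla^2f(x_k)$ as long as (3.11) holds. On the segment we also have

$$c=y,\qquad A^-=\begin{pmatrix}1\\0\end{pmatrix},\qquad Z^-=\begin{pmatrix}-yn_p^\top\\I\end{pmatrix},\qquad \nabla^2_{zz}f=\bar H+y(\gamma_p'n_p^\top+n_p\gamma_p'^\top).$$

It follows that $g=\gamma_p$, $Z^{-\top}MA^-=\gamma_p'$ and $H=\bar H$. By (3.12), $v=v^p(y)$, as required. The direction is

$$d_k=(-y_k-y_kn_p^\top u_k,\ u_k).$$

In both cases, $x_k+\alpha d_k=(y_k/2,\ z^p+\delta^p)$, which is the next point in (3.11).

*The penalty parameter.* By (2.2) and (3.12),

$$\widetilde\lambda_k=\gamma_p'^\top J_kg_k=y_k\,\gamma_p'^\top J_k\gamma_p'-\gamma_p'^\top u_k. \tag{3.13}$$

For $p=0$, we have $J_k=S_j$ with $j$ odd. Moreover $w_j^\top e_2=1$ and $1\le y_k^2K_j\le8/7$. For large $R$, this gives

$$y_k\widetilde\lambda_k\ge(w_j^\top\gamma_0')^2-CR\ge R^2/2.$$

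Since $\sigma_k$ is nondecreasing, $\sigma_ky_k\ge R^2/8$ for all three values of $p$.

*The line-search.* The function $f$ vanishes at $x_k$ and at $x_k+\alpha d_k$. Thus (3.10) reads

$$-\tfrac12\sigma_ky_k\le\omega\alpha\,(\gamma_p^\top u_k-\sigma_ky_k).$$

Since $|\gamma_p^\top u_k|\le CR$, this holds as soon as $(\frac12-\omega)R^2/8\ge CR$. Fix such an $R$. In case (i), the unit stepsize is then accepted.

In case (ii), we must also make the unit stepsize fail. Along (3.11), formula (3.13) shows that $y_k|\widetilde\lambda_k|$ is bounded. The Mayne–Polak rule gives

$$\sigma_k\le\max\Big(\sigma_{-1},\ 1.5\max_{l\le k}(|\widetilde\lambda_l|+\bar\sigma)\Big).$$

Hence $\Theta_{\sigma_k}(x_k)=\sigma_ky_k$ is bounded by a number $\Gamma$ that depends only on data already fixed. The point $x_k+d_k$ is one of $(0,-1,-1)$, $(0,0,2)$ and $(0,2,1)$. Set $f=\Gamma+1$ near these three points. The unit stepsize is then rejected, and the stepsize $\frac12$ is accepted.

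The three segments and the three points are pairwise disjoint. So $f$ extends to a smooth function that equals $(1+\|x\|^2)^{1/2}$ outside a ball. By induction, (3.11) holds for all $k$. The limit points are the feasible points $(0,z^p)$, where $g=-v^p(0)\ne0$. □

On these problems, TSQP with a constant threshold converges from every starting point, in the sense that $c_k\to0$ and $g_k\to0$. Indeed, $\nabla f$, $A^-$, $Z^-$ and $J_k$ are bounded. Hence so are $\lambda_k$, $M_k$ and $\widetilde\lambda_k$, and Theorem 3.2 of [3] applies.

The failure comes from the way the penalty parameter is set. The step uses $Jv$, whereas $\widetilde\lambda$ uses $Jg$. At the idle iterations, $Jv$ is bounded, but the small difference between $g$ and $-v$ is magnified by the preconditioner. The penalty parameter then grows as fast as the infeasibility decreases, and (3.10) never forces $f$ to decrease.

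## 4 What remains of global convergence

**Assumptions 4.1** (i) The functions $f$ and $c$ have Lipschitz continuous first derivatives, and $f$ is bounded below. (ii) The sequences $\{Z_k^-\}$, $\{A_k^-\}$, $\{M_k\}$ and $\{\widetilde\lambda_k\}$ are bounded. (iii) The thresholds are bounded away from zero, and the Mayne–Polak rule is used.

**Theorem 4.2** *Suppose that Assumptions 4.1 hold and that the algorithm does not terminate.*

*(i) Algorithm PTSQP satisfies $\liminf_k\,(\|g_k\|+\|c_k\|)=0$.*

*(ii) Algorithm PTSQP-I satisfies $c_k\to0$ and*
$$\min_{k<N}\,(\|g_k\|^2+\|c_k\|)=O(1/N).$$
*For this algorithm, the boundedness of $\{\widetilde\lambda_k\}$ can be replaced by that of $\{\nabla f_k\}$.*

PROOF. We start as in [3]. The penalty parameter is eventually equal to a constant $\sigma$, and $\Theta_\sigma(x_k)$ is nonincreasing from then on. Since $f$ is bounded below, $\{c_k\}$ is bounded and $\sum\alpha_k\Delta_k<\infty$, where by (2.3)

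$$\Delta_k:=-\Theta'_{\sigma_k}(x_k;d_k)\ge g_k^\top J_kg_k+\bar\sigma\|c_k\|_P.$$

Let $\mathcal K$ be a set of iterations on which $J_k$ is bounded. From (2.2) and $v_k=-g_k+O(\|c_k\|)$, we get

$$v_k^\top J_kv_k+\|d_k\|^2\le C\Delta_k\qquad(k\in\mathcal K).$$

For $\alpha\in[0,1]$ and large $k$, the Lipschitz assumptions give

$$\Theta_\sigma(x_k+\alpha d_k)\le\Theta_\sigma(x_k)-\alpha\Delta_k+C\alpha^2\|d_k\|^2.$$

Hence $\alpha_k$ is bounded away from zero on $\mathcal K$, and

$$\sum_{k\in\mathcal K}\big(v_k^\top J_kv_k+\|c_k\|\big)<\infty. \tag{4.14}$$

By (2.6), we may take for $\mathcal K$ the set of updating iterations. This yields

$$\sum_{k\in\mathcal K}\cos^2\theta_k\,\big(\|g_k\|^2+\|c_k\|\big)<\infty. \tag{4.15}$$

If this set is infinite, then $\sum\cos^2\theta_k=\infty$ by (2.7), and (i) follows. If it is finite, $J_k$ is eventually a fixed positive definite matrix. Then (4.14) holds with $\mathcal K=\mathbb N$, and (i) follows again.

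For PTSQP-I, the whole sequence $\{J_k\}$ is bounded. With (2.2), this proves the last assertion. Put $\theta_k=0$ at idle iterations. Then (4.14) and (4.15) hold with $\mathcal K=\mathbb N$, while (2.7) gives $\sum_{k<N}\cos^2\theta_k\ge e^{-C_0}N$. This proves (ii). □

## 5 Worst-case complexity

We now consider the unconstrained minimization of a function $F(z)$. This is the case $f(y,z)=F(z)$, $c(y,z)=y$, $y_0=0$ of (1.1). Here $c_k=0$, $\widetilde\lambda_k=0$, $v_k=-\nabla F(z_k)$ and $H_k=\nabla^2F(z_k)$, so the penalty parameter plays no role.

Let $\mathcal F(L,D)$ be the class of $C^2$ functions with $\|\nabla^2F\|\le L$ and $F(z_0)-\inf F\le D$. Let $N_\epsilon$ be the first index $k$ such that $\|\nabla F(z_k)\|\le\epsilon$.

### 5.1 Upper bounds

**Theorem 5.1** *Let $F\in\mathcal F(L,D)$ and $\nu_k=\nu>0$. There is a constant $C$, depending only on $L$, $\nu$, $\omega$, $\beta$ and the dimension, such that*

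$$N_\epsilon\le\exp\big(C(1+D\epsilon^{-2})\big)\ \text{ for PTSQP},\qquad N_\epsilon\le CD\epsilon^{-2}\ \text{ for TSQP and PTSQP-I}.$$

PROOF. Condition (3.10) holds when $\alpha\le v^\top u/(L\|u\|^2)$, and $\|u\|^2\le\|J\|\,v^\top u$. Therefore

$$F(z_k)-F(z_{k+1})\ge\omega\min\Big(1,\frac{\beta}{L\|J_k\|}\Big)\,v_k^\top J_kv_k. \tag{5.16}$$

Sum this inequality over the updating iterations before $N_\epsilon$. By (2.6) and (2.7), there are at most $C'D\epsilon^{-2}$ of them. For TSQP, the same count follows from $\theta_k=0$.

If $J_k=I$ at idle iterations, (5.16) gives a bound of the same form for their number. If $J_k=W_k$, then (2.7) and (5.16) show that each idle iteration decreases $F$ by at least $\epsilon^2\exp(-C''(1+D\epsilon^{-2}))$. The result follows. □

### 5.2 Lower bounds

**Theorem 5.2** *Consider Algorithm PTSQP on $\mathbb R^2$, with halving, any $\omega\in\,]0,\frac12[$ and any thresholds in $]0,1/9]$. There are absolute positive constants $c_0$, $D_0$ and $L_1,L_2,\dots$ such that the following hold.*

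*(i) If $D\epsilon^{-2}\ge D_0$, there is a $C^\infty$ function $F\in\mathcal F(L_2,D)$ for which $N_\epsilon\ge\exp(c_0D\epsilon^{-2})$.*

*(ii) If $0<\epsilon\le1/D_0$, there is a function $F\in\mathcal F(L_2,D_0)$, with $\|\nabla^qF\|\le L_q$ for every $q\ge1$, for which $N_\epsilon\ge\exp(c_0/\epsilon)$.*

*(iii) There is a function $F$, bounded below and with $\|\nabla^qF\|\le L_q$ for every $q\ge1$, such that $\|\nabla F(z_k)\|\ge1/4$ at every third iteration of an infinite run.*

Adding variables on which $F$ does not depend extends these statements to higher dimensions. Part (i) thus matches Theorem 5.1, up to the constant in the exponent, in every fixed dimension at least two. In part (iii), all the hypotheses of [3, Theorem 3.2] hold when the threshold is constant, but its conclusion fails.

PROOF. By Remark 2.3, we may take $W_0=S_1$. The run consists of $N$ blocks, where $5\le N\le\infty$. Each block multiplies the size of the preconditioner by about 8. If $N$ is finite, the last block ends with a long zigzag.

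For each $j$, let $\eta_j$ be a power of 2 with $2^{-j}\le\eta_j\le\frac12$. Put $\phi_1=0$ and $\phi_{j+1}=\phi_j-14\eta_j$.

*Interpolation on a lattice.* Let $\Lambda$ be the lattice with basis $(bw_2,bw_1)$. The matrix with columns $w_2$ and $w_1$ has singular values $b\pm1$. Distinct points of $\Lambda$ are therefore at distance at least $b(b-1)>5$.

Choose a smooth, compactly supported function $\rho\ge0$ whose translates by $\Lambda$ sum to one, and which vanishes on the discs of radius 2 around the nonzero lattice points. We shall attach a polynomial $q_l$ of degree at most two to each $l\in\Lambda$ and set

$$F(z)=\sum_{l\in\Lambda}\rho(z-l)\,q_l(z).$$

Then $F=q_l$ on the disc of radius 2 around $l$.

Put $z_0=a_1=0$ and $a_{j+1}=a_j+3bw_{j+1}$. In lattice coordinates,

$$a_{2i+1}=(3i,3i),\qquad a_{2i+2}=(3i+3,3i).$$

Call the points $a_j$, $a_j+bw_{j+1}$ and $a_{j+1}$ of the $N$ blocks *occupied*. On the line $\{a_j+\mu bw_{j+1}:\mu\in\mathbb Z\}$, only the points with $\mu=0,1,3$ are occupied.

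At an unoccupied point with lattice coordinates $(l_1,l_2)$, let $q_l$ be the constant $\phi_{\iota(l)}$, where

$$\iota(l)=\min\Big(N,\ \max\big(1,\lfloor\tfrac23\min(l_1,l_2)\rfloor\big)\Big).$$

On the line of block $j$, we have $\iota(l)\le j$. Consequently,

$$F(z)\ge\phi_j\quad\text{if }\ \|z-a_j-\mu bw_{j+1}\|\le2\ \text{ for some }\mu\in\mathbb Z\setminus\{0,1,3\}. \tag{5.17}$$

This inequality will reject all the unwanted trial points.

*Block $j$.* Write $e=e_{j+1}$, $w=w_{j+1}$, $K=K_{j+1}$ and $\eta=\eta_j$. Note that $8^j\le K\le\frac87\,8^j$. The block starts at $a_j$, with $W=S_j$. We define

$$q_{a_j}(z)=\phi_j-\eta V_j^\top(z-a_j)+\tfrac12(z-a_j)^\top\bar H(z-a_j).$$

*First iteration.* By Proposition 2.2, $u=\eta e$ and the preconditioner becomes $S_{j+1}=ee^\top+Kww^\top$. The unit step decreases $F$ by $\eta^2/2=v^\top u/2$ and is accepted.

*Second iteration.* At $a_j+\eta e$, the vector $v$ is given by (2.9), so $\|v\|\ge\eta$ and $Wv=\eta8^j\,bw$. This direction has negative curvature, and the iteration is idle.

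The number $\eta8^j$ is a power of 2 greater than one. The trial points are thus $a_j+\eta e+2^ibw$, for decreasing integers $i$. Those with $i\ge1$ are rejected by (5.17). For $i=0$, we have $\alpha v^\top u=8\eta8^j/K\le8\eta$. We shall give $F$ the value $\phi_j-5\eta$ at this point. The decrease is then $5\eta-\eta^2/2\ge4\eta$, and the point is accepted.

*Third iteration, when $j<N$.* Let the polynomial at $a_j+bw$ be affine, with value $\phi_j-5\eta$ at $a_j+bw+\eta e$. Its negative gradient $v$ is defined by

$$e^\top v=-1,\qquad w^\top v=\frac{2b}{\eta K}.$$

Since $\eta^2K\ge2$, this vector is bounded by an absolute constant. Moreover $\|v\|\ge1$. The Hessian vanishes, so the iteration is idle and $u=-e+2bw/\eta$.

For $\alpha=2^i\eta$ with $2\le2^i\le1/\eta$, the trial point is within distance one of $a_j+(1+2^{i+1})bw$. It is rejected by (5.17). The stepsize $\alpha=\eta$ leads exactly to $a_{j+1}$. It decreases $F$ by $9\eta$, while

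$$\alpha v^\top u=\eta+\frac{32}{\eta K}\le17\eta.$$

This step is accepted, and block $j+1$ starts as required.

*The zigzag, when $j=N<\infty$.* Put $\tau=2^N$, $l_+=a_N+bw$ and $l_-=a_N+3bw$. Define

$$q_{l_\pm}(z)=\phi_N-4\eta-v_\pm^\top(z-l_\pm),\qquad e^\top v_\pm=1,\qquad w^\top v_\pm=\pm\frac{2b\tau}{K}.$$

The second iteration of the block arrives at $l_++\eta e$, where $F=\phi_N-5\eta$, as required.

Consider an iterate $l_\pm+te$ with $0\le t\le1$. The iteration is idle and $u=e\pm2b\tau w$. For $\alpha=2^i/\tau$ with $2\le2^i\le\tau$, the trial point is within distance 2 of $a_N+\mu bw$, where $\mu=1+2^{i+1}$ or $\mu=3-2^{i+1}$. It is rejected by (5.17).

The stepsize $\alpha=1/\tau$ leads to $l_\mp+(t+1/\tau)e$ and decreases $F$ by $1/\tau$. Since $N\ge5$, we have $32\tau^2\le K$, and so

$$\alpha v_\pm^\top u=\frac1\tau+\frac{32\tau}{K}\le\frac2\tau.$$

This step is accepted. As $t$ starts at $\eta\le\frac12$, the algorithm performs at least $\tau/2=2^{N-1}$ such iterations. At each of them the gradient norm is at least one.

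*Bounds on $F$.* At the occupied points of block $j$, we have $|\iota(l)-j|\le2$. Hence $q_l(l)-\phi_{\iota(l)}$, $\nabla q_l(l)$ and $\nabla^2q_l$ are bounded by an absolute constant, for every $l\in\Lambda$. The numbers $\phi_{\iota(l)}$ at neighboring lattice points also differ by a bounded amount.

Near any point, $F$ minus a suitable constant is therefore a sum of a bounded number of terms with bounded coefficients. It follows that the derivatives of $F$ of each positive order are bounded by an absolute constant, and that

$$F(z_0)-\inf F\le C+14\sum_{j\le N}\eta_j. \tag{5.18}$$

*Choice of the parameters.* Recall that the substitution of Remark 2.3 multiplies gradient norms by more than $1/4$.

For (iii), take $N=\infty$ and $\eta_j=2^{-j}$. By (5.18), $F$ is bounded below. The third iteration of each block has the required gradient norm.

For (ii), let $\bar\eta$ be the power of 2 in $[4\epsilon,8\epsilon[$. Take $N=1/\bar\eta$ and $\eta_j=\max(2^{-j},\bar\eta)$. The right-hand side of (5.18) is at most $C+28$. All the gradient norms computed above are at least $\bar\eta$, so $N_\epsilon\ge2^{N-1}$.

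For (i), take $\eta_j=\frac12$ and replace $F$ by $\delta^2F(\cdot/\delta)$, with $\delta=8\epsilon$. Iterates and gradients are multiplied by $\delta$. Hessians, preconditioners and stepsizes are unchanged. Again $N_\epsilon\ge2^{N-1}$, and now

$$F(z_0)-\inf F\le64\epsilon^2(C+7N).$$

The largest $N$ for which the right-hand side is at most $D$ gives the result, provided $D_0$ is large enough. □

## 6 Conclusion

The curvature test keeps each BFGS pair under control, but it does not control the accumulated matrix. The damage occurs at the iterations where that matrix is applied without being updated. With constraints, these iterations can drive the penalty parameter to infinity and prevent convergence. Without constraints, they can raise the worst-case iteration count from $O(\epsilon^{-2})$ to $\exp(\Theta(\epsilon^{-2}))$. For a constant threshold, using the identity at those iterations removes both effects under the assumptions of Theorems 4.2 and 5.1.

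The examples assume exact arithmetic and are finely tuned, since the vector $v$ must be almost orthogonal to the dominant eigenvector of the preconditioner at each update. They limit what can be proved, and do not suggest that such behavior is frequent. Two questions are left open. We do not know whether the whole sequence $\{g_k\}$ tends to zero for PTSQP-I under Assumptions 4.1. For functions with bounded derivatives of every order, we have only shown that the logarithm of the worst-case count lies between constant multiples of $\epsilon^{-1}$ and $\epsilon^{-2}$.
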